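# How Much More General Is Hidden Quasiconcavity Than Hidden Concavity?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hidden quasiconcavity was introduced as a generalization of hidden concavity, in order to analyze policy gradient methods for ratio objectives. We ask whether it is a true generalization, or only hidden concavity seen in the wrong coordinates. A single positive concave-over-convex ratio is always hidden concave after an exponential rescaling. For a much larger quasiconcave class, including worst-case ratios, the power $1+\delta$ of the optimality gap is hidden convex for every $\delta>0$. The change of variables is explicit and analytic, and its distortion does not depend on the dimension. The loss of a power is unavoidable. For the minimum of two Omega ratios on a six-state chain, no bi-Lipschitz change of variables yields concavity, even after rescaling, unless the rescaled gap is bounded by a multiple of such a power.**

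***Index Terms*—reinforcement learning, hidden convexity, quasiconcave programming, Omega ratio**

## I. Introduction

Many global guarantees for policy gradient methods rest on one observation. An objective that is not concave in the policy parameters may be concave in the occupancy measure, and the two are related by a bi-Lipschitz map. This is *hidden concavity* [1]. Ratio objectives are usually only quasiconcave in the occupancy measure. Suttle, Koppel, and Liu [2], [3] therefore introduced *hidden quasiconcavity*, with the Omega ratio as a case study.

The occupancy measure is only one choice of coordinates, however. Could every hidden quasiconcave problem be made concave by choosing better ones? For the Omega ratio itself, the Charnes–Cooper transformation does exactly this.

In this work we answer the question for *regular* quasiconcave objectives. This class contains concave-over-convex ratios, smooth quasiconcave functions without critical points, and finite minima of these. Let $D$ denote the optimality gap. First, for a single ratio, $e^{AD}-1$ is hidden convex for large $A$ (Theorem 1). Second, for every regular objective, $D^{1+\delta}$ is hidden convex for every $\delta>0$, with a dimension-free distortion bound (Theorem 2). Third, there is a worst-case Omega ratio problem in which $\gamma\circ D$ can be hidden convex only if $\gamma(r)=O(r^{1+\delta})$ for some $\delta>0$ (Theorem 3). Thus hidden quasiconcavity is strictly more general than hidden concavity, but in the regular class the difference is an arbitrarily small power of the gap.

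### A. Related Work

Fatkhullin, He, and Hu [4] develop stochastic optimization under hidden convexity. The classical convex reformulations of ratios are due to Charnes and Cooper [5] and Schaible [6]; see also [7]. For a non-affine denominator, Schaible's reformulation relaxes the problem to a set of higher dimension, so it is not a change of variables. Xia [8] treats the Omega ratio by dynamic programming, and its worst-case version is studied in [9].

De Finetti and Fenchel asked which quasiconcave functions become concave after a rescaling alone [10]; see [11], [12] for answers. Even linear-fractional functions can fail this test. Sufficient conditions for convexification by transformations appear in [13], [14]. The closest recent structural result is that of Boumal, Criscitiello, and Rebjock [15]. They show that a smooth, globally Polyak–Łojasiewicz function is a convex quadratic in suitable coordinates, provided its minimizer set is diffeomorphic to a Euclidean space. Their setting is unconstrained, and their coordinates need not be bi-Lipschitz. Theorem 2 allows constraints, nonsmooth objectives, and arbitrary growth near the optimum. We know of no earlier result of this kind, and of no earlier obstruction to hidden concavity for ratio objectives.

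## II. Problem Formulation

### A. Ratio Objectives

Fix a finite controlled Markov chain and policies $\{\pi_\theta\}_{\theta\in\Theta}$ with steady-state occupancy measures $\lambda_\theta$. A Markov ratio optimization process [2] seeks to maximize $f(\lambda_\theta)/g(\lambda_\theta)$. For returns $r(s,a)$ and a threshold $\tau$, the Omega ratio is
$$
\Omega(\lambda)=\frac{\sum_{s,a}\max(0,r(s,a)-\tau)\,\lambda(s,a)}{\sum_{s,a}\max(0,\tau-r(s,a))\,\lambda(s,a)}.
$$
Given several return scenarios, the *worst-case Omega ratio* is the minimum of their Omega ratios.

Under Assumption 1 of [2], the map $\theta\mapsto\lambda_\theta$ is bi-Lipschitz onto a compact convex set. We may therefore work on that set, inside its affine hull. From now on, $K\subset\mathbb R^d$ is compact and convex, with nonempty interior and diameter $R$. The objective $F:K\to\mathbb R$ is continuous, $F^*=\max_KF$, and $D=F^*-F$.

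### B. Hidden Concavity

**Definition 1.** A *chart* of distortion at most $\Lambda$ is a map $c:K\to\mathbb R^d$ with convex image such that, for some $m>0$ and all $x,x'\in K$,
$$
m|x-x'|\le|c(x)-c(x')|\le\Lambda m|x-x'|.
$$
A function $h$ on $K$ is *hidden convex* (*hidden concave*) if $h\circ c^{-1}$ is convex (concave) for some chart $c$. A *rescaling* is a continuous, strictly increasing function $\gamma:[0,\infty)\to[0,\infty)$ with $\gamma(0)=0$.

A convex bi-Lipschitz image of $K$ has dimension $d$, so nothing is gained by a larger target space. Replacing $D$ by $\gamma\circ D$ preserves the ranking of policies.

### C. Regular Quasiconcavity

A quasiconcave function can have a suboptimal plateau, which no chart or rescaling removes. Some regularity is therefore needed. Write $x_s=(1-s)x+sx'$.

**Definition 2.** $F$ is *$C$-regular* if, whenever $F(x')\ge F(x)$ and $s\in[0,1]$,
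$$
F(x_s)-F(x)\ \ge\ \frac{s\,\big(F(x')-F(x)\big)}{1+C|x-x'|}. \tag{1}
$$

Condition (1) implies quasiconcavity, and for $C=0$ it is concavity. It resembles tilted convexity [16], with a tilt that disappears on short segments.

**Lemma 1.**

1) If $f\ge0$ is continuous and concave, and $g\ge g_0>0$ is convex and $L$-Lipschitz, then $f/g$ is $(L/g_0)$-regular.
2) A minimum of finitely many $C$-regular functions is $C$-regular.
3) If $F$ is $C^2$ and quasiconcave, with $\nabla F\ne0$, on an open convex neighborhood of $K$, then $F$ is $C$-regular for some $C$.

*Proof.* Throughout, let $F(x')\ge F(x)$.

1) Concavity of $f$ and convexity of $g$ give $F(x_s)\ge(1-\nu)F(x)+\nu F(x')$, where
$$
\nu=\frac{sg(x')}{(1-s)g(x)+sg(x')}\ge\frac{s}{1+L|x-x'|/g_0}.
$$

2) Let $F=\min_iF_i$ and $\nu=s/(1+C|x-x'|)$. If $F_i(x')\ge F_i(x)$, then (1) gives $F_i(x_s)\ge(1-\nu)F(x)+\nu F(x')$. Otherwise, $F_i(x_s)\ge F_i(x')\ge F(x')$.

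3) Quasiconcavity gives $\nabla^2F(v,v)\le0$ for $v\perp\nabla F$. Splitting a general $v$ into normal and tangential parts gives $\nabla^2F(v,v)\le C_0|v||\nabla F\cdot v|$ on $K$, for some $C_0$. So $\psi(s)=F(x_s)$ satisfies $\psi''\le\kappa|\psi'|$, where $\kappa=C_0|x-x'|$.

We may assume $\psi(s)<\psi(1)$. Choose $s'\in(s,1)$ with $\psi'(s')=(\psi(1)-\psi(s))/(1-s)>0$. Gronwall's inequality gives $\psi'\ge e^{-\kappa}\psi'(s')$ on $[0,s']$. Hence
$$
(1-s)\big(\psi(s)-\psi(0)\big)\ge se^{-\kappa}\big(\psi(1)-\psi(s)\big),
$$
which implies $\psi(s)-\psi(0)\ge se^{-\kappa}(\psi(1)-\psi(0))$. Take $C=C_0e^{C_0R}$. ∎

## III. Changes of Variables

Translate $K$ so that a maximizer of $F$ is at the origin. Our charts are inverses of maps $\Psi(y)=y/t(y)$, where $t$ is positive and concave. Given $y_0,y_1$ with midpoint $y$, put $x_i=\Psi(y_i)$, $t_i=t(y_i)$, and $\bar t=(t_0+t_1)/2$. Then
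$$
\Psi(y)=\frac{\bar t}{t(y)}\,\bar x,\qquad \bar x=\frac{t_0x_0+t_1x_1}{t_0+t_1},\qquad \bar t\le t(y). \tag{2}
$$
A midpoint in the new coordinates is thus a point of the old segment, pulled toward the maximizer. In particular, $x_0,x_1\in K$ implies $\Psi(y)\in K$. The Charnes–Cooper map has affine $t$ and exerts no pull.

### A. Division by a Convex Function

**Lemma 2.** Let $w(x)=\sup_j(b_j+a_j\cdot x)$ be finite and positive on $K$, with $\inf_jb_j>0$ and $\sup_j|a_j|<\infty$. Then $c(x)=x/w(x)$ is a chart. If $N$ is continuous and convex on $K$ with $N(0)=0$, then $(N/w)\circ c^{-1}$ is convex. When $w$ is affine, the condition $N(0)=0$ can be dropped.

*Proof.* The function $t(y)=\inf_j(1-a_j\cdot y)/b_j$ is concave and Lipschitz. The $b_j$ are bounded away from $0$ and bounded above by $w(0)$. Hence $\sup_j(b_js+a_j\cdot y)=1$ if and only if $s=t(y)$. For $x\in K$ and $s>0$, it follows that $sx=c(x)$ if and only if $s=t(sx)$.

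Thus $c^{-1}(y)=y/t(y)$, and both $c$ and $c^{-1}$ are Lipschitz. By (2), the compact set $c(K)$ is convex. Finally, $(N/w)\circ c^{-1}=t\cdot(N\circ\Psi)$, and (2) gives
$$
t(y)N(\Psi(y))\le\bar t\,N(\bar x)\le\tfrac12\big(t_0N(x_0)+t_1N(x_1)\big).
$$
Only the first inequality uses $N(0)=0$. For affine $w$ we have $\bar t=t(y)$, so it is an equality. ∎

### B. A Universal Chart

For $A>0$, set
$$
n=A+2,\qquad b=nA/2,\qquad t(y)=(1-b|y|^2)^{1/n}. \tag{3}
$$
Then $\Psi(y)=y/t(y)$ is an analytic diffeomorphism from the ball $\{b|y|^2<1\}$ onto $\mathbb R^d$.

**Lemma 3.** If $R=1$, then $\Psi^{-1}|_K$ is a chart of distortion at most $(1+A)^{A+3}$. Moreover, for all $h\in\mathbb R^d$,
$$
-\frac{\nabla^2t(h,h)}{t}\ \ge\ A\,\frac{|h|^2+(\nabla t\cdot h)^2}{t^2}. \tag{4}
$$

*Proof.* Differentiating $t^n=1-b|y|^2$ twice gives
$$
-\frac{\nabla^2t(h,h)}t=(A+1)\frac{(\nabla t\cdot h)^2}{t^2}+A\frac{|h|^2}{t^n}.
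$$
This implies (4), since $t\le1$. In particular $t$ is concave, so $U=\Psi^{-1}(K)$ is convex by (2).

The Jacobian of $\Psi$ is symmetric, with tangential eigenvalue $t^{-1}$ and radial eigenvalue $t^{-1}\big(1+\frac2n(t^{-n}-1)\big)$. Both lie in $[1,t^{-n-1}]$. On $U$ we have
$$
1=t^n+bt^2|\Psi(y)|^2\le(1+b)t^2\le(1+A)^2t^2.
$$
The eigenvalues therefore lie in $[1,(1+A)^{A+3}]$. Integrating the Jacobian along segments of $U$ gives the distortion bound. ∎

## IV. Theoretical Results

### A. Concave Reformulation of a Single Ratio

**Theorem 1.** Let $F=f/g$, where $f$ is concave, $g$ is convex, and both are positive and Lipschitz on $K$.

1) Suppose $g$ is a maximum of finitely many affine functions, all positive at one maximizer of $F$. Then $F$ is hidden concave.
2) In general, $e^{AD}-1$ is hidden convex for all sufficiently large $A$.

The case of affine $g$ is classical [5], [6].

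*Proof.* 1) Apply Lemma 2 with $w=g$ and $N=F^*g-f$.

2) Scale $f$ so that $F^*=1$. Then $f\le g$, with equality at $0$. By separation, there is an affine $\ell$ with $f\le\ell\le g$ on $K$, and so $\ell>0$. Pass to the chart $x/\ell(x)$ and replace $f,g$ by $f/\ell,g/\ell$. By Lemma 2, we may now assume $f\le1\le g$ and $f(0)=g(0)=1$.

The functions $G=g-1$ and $P=1-f$ are convex, nonnegative, and zero at $0$. So $w=1+\eta\sqrt{G^2+P^2}$ is convex and Lipschitz. Fix $\eta>0$ so small that its Lipschitz constant is at most $1/(2R)$. Its supporting planes at interior points then have value at least $1/2$ at $0$. By Lemma 2, $c=x/w$ is a chart, and both components of
$$
X=(G/w,\,P/w)\circ c^{-1}
$$
are convex. Since $1/w=1-\eta|X|$ at corresponding points, we have $D\circ c^{-1}=\Phi\circ X$, where
$$
\Phi(\xi)=\frac{\xi_1+\xi_2}{q(\xi)},\qquad q(\xi)=1+\xi_1-\eta|\xi|.
$$
The function $q$ is concave and $q(X)=g/w$. For suitable $M,q_0>0$, the map $X$ therefore takes values in the compact convex set
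$$
V=\{\xi\ge0:\ |\xi|\le M,\ q(\xi)\ge q_0,\ \xi_1+\xi_2\le q(\xi)\}.
$$
It suffices to show that $e^{A\Phi}$ is convex and coordinatewise nondecreasing on $V$. The origin is an extreme point of $V$, so we may differentiate on $V\setminus\{0\}$.

Monotonicity follows from $q\,\partial_i\Phi=1-\Phi\,\partial_iq\ge1-\Phi\ge0$. For convexity, let primes denote derivatives in a direction $v$, and let $v_\perp$ be the component of $v$ orthogonal to $\xi$. Differentiating $q\Phi=\xi_1+\xi_2$ twice gives
$$
q\Phi''=\eta\,\frac{\Phi}{|\xi|}\,|v_\perp|^2-2q'\Phi'.
$$
Here $\Phi/|\xi|\ge1/q$, the radial derivative of $\Phi$ is at least $1/q^2$, and $\nabla\Phi$ and $\nabla q$ are bounded. So $|v|$ is at most a constant times $|v_\perp|+|\Phi'|$. For some constants $m_1,M_1>0$, we obtain
$$
\Phi''\ge m_1|v_\perp|^2-M_1|\Phi'|\big(|v_\perp|+|\Phi'|\big)\ge-\Big(M_1+\frac{M_1^2}{4m_1}\Big)(\Phi')^2.
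$$
Thus $e^{A\Phi}$ is convex once $A\ge M_1+M_1^2/(4m_1)$. ∎

The last step is the classical exponential convexification of a function with curved level sets [10], [11]. The chart supplies the curvature.

### B. Regular Quasiconcave Objectives

**Theorem 2.** Let $F$ be $C$-regular, let $\delta>0$, and put $A=8(1+CR)^3/\delta$. There is a real-analytic chart $c$, of distortion at most $(1+A)^{A+3}$, such that
$$
(F^*-F)^{1+\delta}\circ c^{-1}\quad\text{is convex.}
$$
The chart depends only on $A$, $R$, and the location of one maximizer.

*Proof.* Scale $K$ to have diameter $1$, so that the regularity constant becomes $k=CR$. Taking $x'=0$ in (1) gives
$$
D((1-s)x)\le\Big(1-\frac s{1+k}\Big)D(x),\qquad s\in[0,1]. \tag{5}
$$
Use the chart of Lemma 3, with image $U$. Put $p=1+\delta$ and $H=D^p\circ\Psi$.

Fix $y\in U$ and $h\ne0$ such that $y\pm\epsilon h\in U$ for small $\epsilon>0$. Apply the notation of (2) to the points $y\pm\epsilon h$, and set
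$$
\alpha=|h|/t(y)>0,\qquad\beta=|\nabla t(y)\cdot h|/t(y).
$$
We compare two effects of order $\epsilon^2$.

*Loss along the old segment.* The derivative of $\Psi$ in the direction $h$ is $\big(h-\Psi(y)\,\nabla t\cdot h\big)/t$. Hence $|x_0-x_1|\le2(\alpha+\beta)\epsilon+o(\epsilon)$. Both weights in $\bar x$ are at least $(1-\beta\epsilon)/2+o(\epsilon)$.

Let $\eta=(1+2k)(\alpha+\beta)\epsilon$. Since $\alpha>0$, for small $\epsilon$ each weight divided by $1+k|x_0-x_1|$ is at least $(1-\eta)/2$. Let $D_+\ge D_-$ be the two values $D(x_0),D(x_1)$. By (1),
$$
D(\bar x)\le\frac{1+\eta}2D_++\frac{1-\eta}2D_-.
$$
Put $M=\big((D_+^p+D_-^p)/2\big)^{1/p}$. Hölder's inequality, with conjugate exponent $p'=1+1/\delta$, yields
$$
D(\bar x)\le M\Big(\frac{(1+\eta)^{p'}+(1-\eta)^{p'}}2\Big)^{1/p'}=M\Big(1+\frac{\eta^2}{2\delta}+o(\epsilon^2)\Big). \tag{6}
$$

*Gain from the pull.* By (4),
$$
1-\bar t/t(y)\ge\tfrac12A(\alpha^2+\beta^2)\epsilon^2+o(\epsilon^2).
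$$
Combining this with (2), (5), and (6) gives
$$
D(\Psi(y))\le M\left(1+\frac{\epsilon^2}2\left[\frac{(1+2k)^2(\alpha+\beta)^2}{\delta}-\frac{A(\alpha^2+\beta^2)}{1+k}\right]+o(\epsilon^2)\right).
$$
The bracket is negative, because $(1+2k)^2(\alpha+\beta)^2<8(1+k)^2(\alpha^2+\beta^2)$. Thus $D(\Psi(y))\le M$ for all small $\epsilon$, that is,
$$
H(y)\le\tfrac12\big(H(y+\epsilon h)+H(y-\epsilon h)\big). \tag{7}
$$

Suppose the continuous function $H$ exceeded its affine interpolant somewhere on a segment of $U$. Then (7) would fail at the first point of the segment where the excess is maximal. Hence $H$ is convex. ∎

The distortion bound tends to $1$ as $\delta\to\infty$. By Lemma 1, every $C^2$ quasiconcave function without critical points can therefore be concavified on $K$ by a rescaling, after an analytic change of variables with distortion arbitrarily close to $1$. For a minimum of ratios, the bound does not depend on how many ratios there are.

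### C. Rigidity at Exponent One

We now show what prevents $\delta=0$. A convex function that vanishes on a segment has the same directional derivatives at all interior points of that segment. The next lemma shows that a form of this constraint survives every chart, and every rescaling that does not flatten the gap by a power. Blowing up bi-Lipschitz maps to maps of tangent cones is a known device; see [17].

Call a rescaling *mild* if there is no $\delta>0$ with $\gamma(r)=O(r^{1+\delta})$ as $r\downarrow0$. Examples are $r$, $e^{Ar}-1$, and any rescaling equal to $r/\log(1/r)$ near $0$.

**Lemma 4.** Let $D\ge\operatorname{dist}(\cdot,\partial K)$ be Lipschitz on $K$, and suppose its zero set $Z$ is a nondegenerate segment. Let $x_0,x_1$ lie in the relative interior of $Z$, and let $Q$ be the common closed tangent cone of $K$ at these points. Assume
$$
D(x_i+h)=T_i(h)+o(|h|)\qquad(x_i+h\in K),
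$$
where $T_0,T_1$ are continuous and positively homogeneous on $Q$. Suppose $\gamma\circ D\circ c^{-1}$ is convex, where $\gamma$ is mild and $c$ is a chart of distortion at most $\Lambda$.

Then there is a bijection $\varphi:Q\to Q$ with
$$
T_1=T_0\circ\varphi,
$$
such that $\varphi$ and $\varphi^{-1}$ are $\Lambda$-Lipschitz. If $c$ is differentiable at $x_0$ and $x_1$, then $\varphi$ can be taken linear.

*Proof.* Normalize $m=1$ in Definition 1. Put $U=c(K)$, $y_i=c(x_i)$, $E=D\circ c^{-1}$, and $H=\gamma\circ E$. By invariance of domain, $U$ has nonempty interior and $c(\partial K)=\partial U$. If $D$ is $L$-Lipschitz, then
$$
\Lambda^{-1}\operatorname{dist}(y,\partial U)\le E(y)\le L|y-y_i|. \tag{8}
$$

The set $c(Z)=\arg\min H$ is convex and homeomorphic to a segment. It is therefore a segment, with $y_0,y_1$ in its relative interior. For small $\nu>0$, each $y_{1-i}$ equals $\nu y_i+(1-\nu)z$ for some $z\in c(Z)$. So whenever $y_i+v\in U$, we have $y_{1-i}+\nu v\in U$ and
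$$
H(y_{1-i}+\nu v)\le\nu H(y_i+v). \tag{9}
$$
In particular, $U$ has the same closed tangent cone $Q'$ at $y_0$ and $y_1$.

*Step 1: choice of scales.* For $r\in[0,1]$, let
$$
\psi(r)=\int_UH\big(y_0+r(y-y_0)\big)\,dy.
$$
This function is convex, and $\psi(0)=0$. By (8), there are constants $a,b>0$ with
$$
a\,\gamma(ar)\le\psi(r)\le b\,\gamma(br). \tag{10}
$$
For the lower bound, integrate over a closed ball inside the interior of $U$, and use $\operatorname{dist}(y_0+r(y-y_0),\partial U)\ge r\operatorname{dist}(y,\partial U)$.

The positive sequence $e_j=2^j\psi(2^{-j})$ is nonincreasing. By (10) and mildness, it does not decay exponentially. So for each $n$ there is $j\ge n$ with $e_{j+2n}\ge(1-1/n)e_j$. Set $r_n=2^{-j-n}$. Monotonicity of $\psi(r)/r$ gives
$$
\psi(sr_n)/\psi(r_n)\to s\qquad\text{for every }s>0. \tag{11}
$$

*Step 2: blow-up of $H$.* Define $H_{i,n}(v)=H(y_i+r_nv)/\psi(r_n)$ on $(U-y_i)/r_n$. These domains eventually contain each compact subset of $\operatorname{int}Q'$. By (8), (10), and (11), the functions $H_{i,n}$ are uniformly bounded on each bounded set for large $n$. The same estimates give $\liminf_nH_{i,n}(v)>0$ for $v\in\operatorname{int}Q'$.

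Along a subsequence, the $H_{i,n}$ therefore converge locally uniformly on $\operatorname{int}Q'$ to positive convex functions $H_i$ [18, Thm. 10.9]. Dominated convergence and (11) give
$$
\int_U\frac{H_0(s(y-y_0))}{s}\,dy=1\qquad\text{for every }s>0.
$$
The integrand is nondecreasing in $s$ and continuous in $y\in\operatorname{int}U$. It is thus independent of $s$, so $H_0$ is positively homogeneous. Passing to the limit in (9) gives
$$
H_1(\nu v)\le\nu H_0(v)=H_0(\nu v)\le\nu H_1(v)
$$
for all $v\in\operatorname{int}Q'$. Hence $H_1=H_0$.

*Step 3: blow-up of the chart.* The maps
$$
\Psi_{i,n}(v)=\big(c^{-1}(y_i+r_nv)-x_i\big)/r_n
$$
fix $0$ and multiply distances by factors in $[1/\Lambda,1]$. By the Arzelà–Ascoli theorem, a further subsequence converges on $\operatorname{int}Q'$. The limits extend to maps $\Psi_i:Q'\to Q$ with the same bounds.

These maps are onto. Indeed, let $h\in\operatorname{int}Q$. For large $n$, the points $v_n=\Psi_{i,n}^{-1}(h)$ exist and are bounded. Let $v\in Q'$ be a limit point. Then $|\Psi_i(v')-h|\le|v'-v|$ for every $v'\in\operatorname{int}Q'$, so $\Psi_i(v)=h$. The image of $\Psi_i$ is closed, so it equals $Q$.

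For $v\in\operatorname{int}Q'$, we also have
$$
E(y_i+r_nv)/r_n\to S_i(v):=T_i(\Psi_i(v)).
$$

*Step 4: comparison.* Suppose $S_i(v)<S_{1-i}(v)$ at some $v\in\operatorname{int}Q'$. Choose $s>1$ with $S_i(sv)<S_{1-i}(v)$. Since $\gamma$ is increasing, $H_{i,n}(sv)\le H_{1-i,n}(v)$ for large $n$. In the limit, $sH_0(v)\le H_0(v)$, which contradicts $H_0(v)>0$.

So $S_0=S_1$ on $Q'$ by continuity, and $\varphi=\Psi_0\circ\Psi_1^{-1}$ has the required properties. If $c$ is differentiable at $x_i$, then $\Psi_i$ is the inverse of its derivative there, and hence linear. ∎

## V. The Worst-Case Omega Ratio

We apply Lemma 4 to the function
$$
D=\max\{u,\ z/\sigma\} \tag{12}
$$
on two domains. For $\xi\in\mathbb R^2$, put $\omega(\xi)=|\xi|-\xi_2$. The first domain is the compact convex set
$$
K_*=\{(\sigma,u,z,\xi)\in\mathbb R^5:\ \tfrac12\le\sigma\le2,\ \ \omega(\xi)+\xi_2^2\le z\le u\le1\}.
$$
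The second, for $0<\varepsilon<1/3$, is the tetrahedron
$$
K_\varepsilon=\{(\sigma,\xi)\in\mathbb R^3:\ \sigma\ge\tfrac12,\ \xi\ge0,\ \sigma+\xi_1+\xi_2\le2\},
$$
on which we set $u=\xi_1+\varepsilon\xi_2$ and $z=\varepsilon(\xi_1+\xi_2)$.

Both examples are worst-case Omega ratio problems. Enclose the domain in a simplex $\Sigma\subset\{\sigma>0\}$. Choose $M$ large and then $\kappa>0$ small, so that the affine functions
$$
(q_1,q_2,q_3,q_4)=\kappa\,(M-u,\ 1,\ M\sigma-z,\ \sigma),\qquad q_5=1-\sum_{j=1}^4q_j
$$
are positive on $\Sigma$. For $K_\varepsilon$, take $\Sigma=K_\varepsilon$, $M=4$, and $\kappa=1/16$.

The chain has states $0,\dots,5$. The actions at state $0$ are the vertices $v$ of $\Sigma$. Action $v$ stays at $0$ with probability $1/2$ and moves to $j\ge1$ with probability $q_j(v)/2$. Every other state has a single action, which returns to $0$.

A policy is a distribution on the vertices, and we identify it with its barycenter $x\in\Sigma$. Every policy is ergodic, with stationary probability $2/3$ at state $0$ and $q_j(x)/3$ at state $j$. The occupancy measure is an injective affine function of $x$. Hence Assumption 1 of [2] holds for $\Theta=K_*$ and for $\Theta=K_\varepsilon$. The latter is the full class of stationary policies of a chain with four actions at state $0$.

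In the first scenario, the return is $\tau+1$ in state $1$ and $\tau-1$ in state $2$. In the second, it is $\tau+1$ in state $3$ and $\tau-1$ in state $4$. All other returns equal $\tau$. The worst-case Omega ratio is then
$$
F=\min\{q_1/q_2,\ q_3/q_4\}=M-D.
$$
By Lemma 1, it is $2$-regular on both domains.

**Theorem 3.** Let $\gamma$ be a mild rescaling, and let $D$ be given by (12).

1) On $K_*$, the function $\gamma\circ D$ is not hidden convex. In particular, for $p>0$, the function $D^p$ is hidden convex if and only if $p>1$.
2) On $K_\varepsilon$, every chart that makes $\gamma\circ D$ convex has distortion greater than $1/(3\varepsilon)$. No differentiable chart makes it convex.

*Proof.* On both domains, the zero set of $D$ is the segment on which $\sigma\in[1/2,2]$ and all other coordinates vanish. The linear function $u$ is nonnegative on the domain and has $|\nabla u|\ge1$. So $D\ge u\ge\operatorname{dist}(\cdot,\partial K)$.

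Let $x_0$ and $x_1$ be the points of the segment with $\sigma=3/2$ and $\sigma=2/3$. Since $u\ge z\ge0$ on the tangent cone,
$$
T_0=u,\qquad T_1=\max\{u,\tfrac32z\}.
$$
Suppose a chart of distortion at most $\Lambda$ makes $\gamma\circ D$ convex, and take $\varphi$ from Lemma 4. For $B=Q$ or $B=\partial Q$, define
$$
\iota_B(T)=\inf_{v\in B}\ \limsup_{B\ni v'\to v}\frac{|T(v')-T(v)|}{|v'-v|}.
$$
The map $\varphi$ preserves $Q$, and it preserves $\partial Q$ by invariance of domain. Hence
$$
\iota_B(T_1)\ge\iota_B(T_0)/\Lambda. \tag{13}
$$

1) Here $Q=\{\omega(\xi)\le z\le u\}$, with $\sigma$ unrestricted. Take $B=\partial Q$. At a boundary point with $z=\omega(\xi)$, we can increase $u$ while remaining in $B$. At any other boundary point we have $z=u$, and we can increase both together. So $\iota_B(T_0)\ge1/\sqrt2$.

Now take a boundary point with $z=\omega(\xi)>0$ and $z<u<\frac32z$. Near it, $B$ is the hypersurface $z=\omega(\xi)$, and $T_1=\frac32\omega(\xi)$ on $B$. Hence $\iota_B(T_1)\le\frac32|\nabla\omega(\xi)|$. Letting $\xi=(s,1)$ with $s\downarrow0$ gives $\iota_B(T_1)=0$, which contradicts (13). The statement about powers follows from this and Theorem 2.

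2) Here $Q=\{\xi\ge0\}$. Take $B=Q$. Increasing $\xi_1$ shows that $\iota_B(T_0)\ge1$. Near $\xi=(0,1)$ we have $T_1=\frac32\varepsilon(\xi_1+\xi_2)$, so $\iota_B(T_1)\le3\varepsilon/\sqrt2$. By (13), $\Lambda\ge\sqrt2/(3\varepsilon)$.

Near $\xi=(1,0)$ we have $T_1=u$, so $T_1$ is not linear, whereas $T_0$ is. Thus $\varphi$ cannot be linear, and the chart cannot be differentiable. ∎

Together with Theorem 1, part 1 shows that the objective on $K_*$ is not a positive Lipschitz concave-over-convex ratio in any chart. On $K_\varepsilon$, Theorem 2 makes $D^{1+\delta}$ convex in an analytic chart whose distortion is independent of $\varepsilon$.

The proof uses a segment of optimal policies, but the distortion bound does not depend on this degeneracy.

**Corollary 1.** On $K_*$, the distortion needed to make $D^{1+\delta}$ convex tends to infinity as $\delta\downarrow0$. On $K_\varepsilon$, no objective sufficiently close to $F$ in the uniform norm is hidden concave with distortion at most $1/(3\varepsilon)$. This includes worst-case Omega ratio problems with a unique optimal policy.

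*Proof.* Hidden convexity with distortion at most $\Lambda$ is preserved under uniform limits $h_n\to h$ of continuous functions. To see this, normalize the charts $c_n$ to have $m=1$ and to vanish at a fixed point. Along a subsequence they converge uniformly to a map $c$ with the same bounds. Given $x,x'$, choose $x_n$ with $c_n(x_n)=(c_n(x)+c_n(x'))/2$. Any limit point $x''$ of $x_n$ satisfies
$$
c(x'')=\tfrac12\big(c(x)+c(x')\big),\qquad h(x'')\le\tfrac12\big(h(x)+h(x')\big).
$$
The first two claims now follow from Theorem 3.

For the last claim, replace $q_1$ by $\kappa\big(M-u-\eta(\sigma-\frac12)\big)$ with $\eta>0$ small, and adjust $q_5$ accordingly. The unique maximizer is then $(\sigma,\xi)=(\frac12,0)$. ∎

## VI. Conclusion

Up to an exponential rescaling, a single ratio does not lead outside hidden concavity. The worse of two Omega ratios does, and raising the optimality gap to any power greater than one restores hidden convexity for every regular objective. These results are structural: our charts are centered at a maximizer, so they do not by themselves give an algorithm.

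Three questions remain open. We do not know the optimal growth of the distortion as $\delta\downarrow0$, or whether the rescaling in Theorem 1 can always be dropped. Also, [4] requires only $c^{-1}$ to be Lipschitz. Theorems 1 and 2 apply to that weaker notion, but our proof of Theorem 3 uses both Lipschitz bounds, as assumed in [2].
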